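# Krein's logarithmic integral and the minimax rate of robust estimation in semi-functional partial linear regression

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G35, 62G08, 62C20

**Keywords:** Functional data; Heavy tails; Minimax rates; Partial linear models; Quasi-analyticity; Robust estimation

## Abstract

Root-$n$ theory for robust estimators in semi-functional partial linear regression rests on small ball conditions that exclude covariates such as Brownian motion. We determine what can be achieved for such covariates when a small fraction $\varepsilon$ of the data is contaminated. The regression operators are bounded and Hölder, the errors have a smooth density, and the scalar carrier is a function of the curve plus independent symmetric noise. This noise has finite variance and a regular characteristic function $e^{-\omega}$, as the usual normal scale mixtures do. We show that the rate $n^{-1/2}+\varepsilon$ is attainable if and only if $\int_1^\infty\omega(t)t^{-2}dt<\infty$. When the noise density has order $(1+|x|)^{-\alpha-1}$ with $\alpha>2$, a truncation of this integral gives the minimax rate up to constants. For Student noise with $\alpha>2$ degrees of freedom, a Brownian covariate and polynomially small $\varepsilon$, that rate is $n^{-1/2}(\ln\ln n)^{\alpha/2-1}+\varepsilon(\ln\ln n)^{\alpha-1}$. The upper bounds come from a minimum distance estimator that does not smooth the responses and needs no error moments.

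## 1. Introduction

Partial linear models describe the effect of a carrier through a single slope, while adjusting nonparametrically for the other covariates (Robinson [23]). Aneiros-Pérez and Vieu [1] allowed the nonparametric covariate to be a curve. Building on Bianco and Boente [3], Boente and Vahnovan [4] gave estimators for that setting which resist outliers and require no error moments. Their asymptotic normality theorem concerns a model which, for a scalar carrier, reads

$$Y=\beta Z+g(X)+\xi,\qquad Z=\phi(X)+u. \tag{1}$$

Here $X$, $u$ and $\xi$ are independent, $u$ is symmetric, and $X$ takes values in a semi-metric space $(\mathcal H,d)$.

That theorem needs a bandwidth which decreases like a power of $n$, while balls of that radius still contain many curves. The covariate must therefore behave like a finite-dimensional one. For Brownian motion and similar processes the balls are empty, and nonparametric estimators converge more slowly than any power of $n$; see Ferraty and Vieu [10] and Mas [19]. This leaves open whether the slope can be estimated both accurately and robustly when the covariate is truly functional.

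The closest results come from higher order orthogonality. Mackey et al. [18] showed that non-Gaussian noise $u$ allows a slower first stage, a use of non-normality that goes back to Reiersøl [21]. Jin et al. [15] obtained an error of order $n^{-1/2}+\delta^r$ from first stage errors of size $\delta$, for sub-Gaussian noise whose cumulant of order $r+1$ is not zero. They also proved that Gaussian noise permits essentially no such gain. Related constructions and lower bounds are given by Bonhomme et al. [5] and Hu and Simchi-Levi [13]. For our question there are three obstacles. A fixed power of a logarithmic rate is still logarithmic, heavy-tailed noise has only finitely many cumulants, and polynomial scores break down under contamination.

We answer the question for a class of noise laws containing the usual normal scale mixtures with finite variance. Write $\mathrm E e^{itu}=e^{-\omega(t)}$ and

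$$R(r)=\int_0^\infty\frac{\min\{\omega(t),r\}}{t^2}\,dt,\qquad 0\le r\le\infty. \tag{2}$$

The quantity $R(\infty)$ is the logarithmic integral of Krein's theorem on weighted approximation; see Levinson and McKean [17] and Koosis [16]. Under the assumptions of Section 3 we prove two main results.

* The rate $n^{-1/2}+\varepsilon$ of robust linear regression is attainable exactly when $R(\infty)<\infty$. This holds for Laplace noise and fails for normal, contaminated normal, logistic and Student noise.
* For polynomial tails of index $\alpha>2$, the minimax rate is $n^{-1/2}R^{\alpha/2-1}+\varepsilon R^{\alpha-1}$. Here $R=R(r)$, and $r$ is an explicit function of $n$, $\varepsilon$ and the small ball behaviour of $X$.

Thus, with heavy tails, the logarithmic guarantees of fixed order methods are replaced by rates within logarithmic factors of $n^{-1/2}+\varepsilon$, and these factors are sharp.

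Section 2 defines the estimators, Section 3 states the results and Section 4 gives examples. The proofs are in the Appendix.

## 2. The robust estimators

Let $\mathcal H$ be separable, and fix $M>0$ and $0<\eta\le1$. Denote by $\mathcal G$ the class of functions on $\mathcal H$ that are bounded by $M$ and Hölder of order $\eta$ with constant $M$. Following Huber [14], we observe $n$ independent triples $(Y_i,Z_i,X_i)$ with law $(1-\varepsilon)P+\varepsilon Q$. The law $P$ obeys (1) with $\phi,g\in\mathcal G$, and $Q$ is arbitrary, so that responses, carriers and curves may all be atypical.

For $\delta>0$, let $\mathcal M_\delta$ be the set of laws of pairs $(u'+A',V')$ in which $|A'|\le\delta$, and $u'$ has a continuous distribution and is independent of $(A',V')$. If $|\widehat\phi-\phi|\le\delta$, the law of $(Z-\widehat\phi(X),Y-\beta Z)$ belongs to $\mathcal M_\delta$, whatever $g$ may be.

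For $\ell\ge1$ and laws $P_1,P_2$ on $\mathbb R^2$, put

$$\|P_1-P_2\|_\ell=\sup_{I,v}\,w_\ell(I)\,\big|(P_1-P_2)\{I\times(v,\infty)\}\big| ,$$

where $I$ ranges over intervals and $-\infty\le v<\infty$. The weight $w_\ell(I)$ equals $\ell^{-\alpha/2}$ if $I$ meets $(-\ell/2,\ell/2)$, and $1$ otherwise. The choice $\ell=1$ gives an unweighted Kolmogorov distance that does not involve the tail index $\alpha$.

Let $S_1,S_2,\dots$ be finitely many disjoint cells of $\mathcal H$, with union $S$.

**Step 1:** On each cell, let $\widehat\phi$ be the median of the carriers from the first half of the sample whose curves lie in the cell, truncated to $[-M,M]$.

**Step 2:** Let $P_{n,b}$ be the empirical law of $(Z_i-\widehat\phi(X_i),\,Y_i-bZ_i)$ over the observations of the second half with $X_i\in S$. Define $\widehat\beta_\ell$ as a minimizer of

$$J_n(b)=\inf_{P'\in\mathcal M_\delta}\|P_{n,b}-P'\|_\ell .$$

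Estimates based on an empty subsample are set to zero. We also consider a *curve-free* version $\widetilde\beta_\ell$, which omits Step 1 and takes $\widehat\phi=0$, $\delta=M$ and $S=\mathcal H$.

The class $\mathcal M_\delta$ and the distance are invariant under increasing homeomorphisms of the second coordinate. Hence $J_n(b)$ depends on $b$ only through the ranks of the residuals, and its minimum is attained. Once these ranks and the ordering of the first coordinates and $\pm\ell/2$ are fixed, $J_n$ is an infimum of continuous functions of the data, so a measurable minimizer exists. The use of minimum distance to obtain robustness follows Donoho and Liu [9].

## 3. Asymptotic results

The laws of $X$, $u$ and $\xi$ are fixed. Positive constants $c,C$ may depend on them and on $M,\eta$, but not on $n,\varepsilon,\beta,\phi,g$ or $Q$. The minimax error is

$$\mathcal R(n,\varepsilon)=\inf\Big\{t>0:\ \inf_{\widehat\beta}\ \sup_{\beta\in\mathbb R,\ \phi,g\in\mathcal G,\ Q}\Pr(|\widehat\beta-\beta|>t)\le 1/4\Big\}.$$

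Our lower bounds therefore apply even when the three laws are known.

An estimator *attains* a rate $\varrho(n,\varepsilon)$ if, for each $\zeta>0$, there are $C,n_0,\varepsilon_0>0$ such that $\sup\Pr(|\widehat\beta-\beta|>C\varrho)\le\zeta$ for $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$. Statements $\mathcal R\asymp\varrho$ refer to a range of the same form. We write

$$\vartheta=n^{-1/2}+\varepsilon .$$

The first assumptions concern the curves and the errors.

**H1** There are $\gamma\ge1$ and a sequence $\delta_n\le1/\ln n$, with $\ln(1/\delta_n)=o(\ln n)$, such that for large $n$:

(a) some union of at most $n^{1/4}$ balls of radius $\delta_n^{1/\gamma}$ contains $X$ with probability at least $1/2$;

(b) each ball of radius $\delta_n^{\gamma}$ contains $X$ with probability at most $n^{-3}$.

**H2** For all small $h$, some union of at most $\exp(h^{-\gamma})$ balls of radius $h$ contains $X$ with probability at least $1-h$.

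**H3** The error $\xi$ has a positive $C^2$ density $f_\xi$, and
$$\sup_{|t|\le1}\int\frac{f_\xi'(y-t)^2+f_\xi''(y-t)^2}{f_\xi(y)}\,dy<\infty .$$

The remaining ones concern the noise in the carrier.

**N1** The noise $u$ has finite variance and an even, positive, bounded, continuous density $f$. Its characteristic function is $e^{-\omega}$, with $\omega$ strictly increasing and $C^\infty$ on $(0,\infty)$. Each derivative of $\omega$ grows at most polynomially at infinity.

**N2** If $R(\infty)=\infty$, there is $\lambda>1$ such that $\omega(\lambda t)\ge2\omega(t)$ for all large $t$.

**N3** For some $\alpha>2$, $f(x)\asymp(1+|x|)^{-\alpha-1}$ on $\mathbb R$.

**Remark 3.1.** Assumption H1 says that the sample resolves the curves at a scale which is a power of $\delta_n$, and that this scale shrinks more slowly than any power of $n$. Assumption H3 holds for normal, logistic, Student and Cauchy errors. Assumption N2 holds whenever $\omega$ is regularly varying. The upper bounds use none of H1(b), H2, H3 and N2, so they hold for every error law.

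The cells in Step 1 are obtained by making the balls in H1(a) disjoint and discarding the pieces with probability below $n^{-1/2}$. Then $\Pr(X\in S)\ge1/3$ for large $n$. We take $\delta=\delta_n^{\eta/(2\gamma)}$. These choices depend only on $\eta$ and the law of $X$. In particular, $\widehat\beta_1$ uses neither $\varepsilon$ nor the laws of $u$ and $\xi$.

### 3.1. Attainability of the parametric rate

**Theorem 3.1.** *Assume H1 to H3, N1 and N2.*

(a) *If $\int_1^\infty\omega(t)t^{-2}dt<\infty$, then $\mathcal R(n,\varepsilon)\asymp n^{-1/2}+\varepsilon$, and $\widehat\beta_1$ attains this rate.*

(b) *If the integral diverges, then for every $0<a\le1/2$ and $\varepsilon_n=n^{-a}$,*
$$\frac{\mathcal R(n,\varepsilon_n)}{n^{-1/2}+\varepsilon_n}\longrightarrow\infty .$$

The case $a=1/2$ corresponds to the shrinking neighbourhoods of classical robustness theory. An estimator that is uniformly root-$n$ consistent over them exists if and only if the integral converges.

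### 3.2. The minimax rate under heavy tails

**Theorem 3.2.** *Assume H1 to H3 and N1 to N3, and set*

$$r=\left\lceil\frac{\ln(1/\vartheta)}{\ln(1/\delta_n)}\right\rceil .$$

*Then*

$$\mathcal R(n,\varepsilon)\asymp n^{-1/2}R(r)^{\alpha/2-1}+\varepsilon\,R(r)^{\alpha-1}. \tag{3}$$

*This rate is attained by $\widehat\beta_\ell$ with $\ell=\lambda R(r)$, for any sufficiently large constant $\lambda$. The unweighted estimator $\widehat\beta_1$ attains $\vartheta R(r)^{\alpha-1}$.*

**Remark 3.2.** With $R=R(r)$, the right side of (3) has the order of

$$\big\{n\,\mathrm E(u^2\mathbf 1_{|u|>R})\big\}^{-1/2}+\varepsilon\big/\mathrm E(|u|\mathbf 1_{|u|>R}).$$

The unknown operators thus act as if they removed the information in all observations with leverage below $R$. The level $R$ is set by the smoothness of the noise density, and its tails determine the cost of the removal.

The curves enter (3) only through $\ln(1/\delta_n)$. The next result bounds the loss from ignoring them.

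**Theorem 3.3.** *Assume N1 and N3. Let the laws of $X$ and $\xi$ be arbitrary, and replace $\mathcal G$ by the class of all measurable functions bounded by $M$. Put $r=\ln(1/\vartheta)$ and $\ell=\lambda R(r)$, with $\lambda$ a sufficiently large constant. Then $\widetilde\beta_\ell$ attains the right side of (3).*

## 4. Examples

*Curves.* Let $X$ be Gaussian in a Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For every $m$, a ball of radius $h$ has probability at most $\prod_{j\le m}(h/\sqrt{\lambda_j})$. If $\sum_{j>m}\lambda_j\le h^3/8$, Markov's inequality shows that $(C/h)^{2m}$ balls of radius $h$ capture probability $1-h$. These bounds give H1 and H2 in two standard cases:

* with $\delta_n=1/\ln n$, if $\lambda_j\asymp j^{-a}$ for some $a>1$, as for Brownian motion in $L^2[0,1]$;
* with $\delta_n=\exp(-\sqrt{\ln n})$, if the $\lambda_j$ decay geometrically.

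*Noise.* Let $u$ be a standard normal variable multiplied by an independent scale $W>0$, with $\mathrm EW^2+\mathrm EW^{-1}<\infty$. Then $e^{-\omega(t)}=\mathrm Ee^{-W^2t^2/2}$. The law of $W$ tilted by $e^{-W^2t^2/2}$ decreases stochastically in $t$, so each of its moments is bounded for $t\ge1$. Differentiation gives $|(e^{-\omega})^{(j)}|\le C_jt^je^{-\omega}$ there, and N1 follows.

The Laplace law has $\omega(t)\sim2\ln t$, so Theorem 3.1(a) applies. At infinity, the logistic law has $\omega(t)\asymp t$, and the normal and contaminated normal laws have $\omega(t)\asymp t^2$. They fall under Theorem 3.1(b). Table 1 lists three normal scale mixtures with the same tail index and different minimax rates.

**Table 1.** Minimax errors without contamination, for a Brownian covariate, errors satisfying H3 and $\alpha>2$.

| Law of $u$ | $\omega(t)$ as $t\to\infty$ | Order of $R(r)$ | Order of $\mathcal R(n,0)$ |
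|---|---|---|---|
| Density $(\alpha/2)(1+\lvert x\rvert)^{-\alpha-1}$ | $2\ln t$ | $1$ | $n^{-1/2}$ |
| Student, $\alpha$ degrees of freedom | $\sqrt\alpha\,t$ | $\ln(1+r)$ | $n^{-1/2}(\ln\ln n)^{\alpha/2-1}$ |
| Slash, $\Pr(W>w)=w^{-\alpha}$ for $w\ge1$ | $t^2/2$ | $\sqrt r$ | $n^{-1/2}(\ln n/\ln\ln n)^{(\alpha-2)/4}$ |

**Corollary 4.1.** *Let $X$ be Gaussian of either type above, let H3 hold, and let $u$ be Student with $\alpha>2$ degrees of freedom. For each $a>0$, uniformly in $0\le\varepsilon\le n^{-a}$,*

$$\mathcal R(n,\varepsilon)\asymp n^{-1/2}(\ln\ln n)^{\alpha/2-1}+\varepsilon(\ln\ln n)^{\alpha-1},$$

*and the curve-free estimator attains this rate.*

Indeed, $\ln(1+r)\asymp\ln\ln n$ for the values of $r$ in both Theorem 3.2 and Theorem 3.3. In this example, observing the curves improves the minimax error by at most a constant factor.

Our results concern rates for a scalar carrier, and they rely on the independence of $u$ and $X$. We do not obtain a limit distribution, an efficient algorithm for Step 2, or the exact rate for the light-tailed laws in Theorem 3.1(b).

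## Appendix

Write $\langle x\rangle=1+|x|$, $D=d/dx$ and $\mathcal FF(s)=\int e^{-isx}F(x)dx$. If $\mathcal FF$ and its first $J$ derivatives have $L^1$ norms at most $a$, then $|F|\le C_Ja\langle x\rangle^{-J}$; we use this fact repeatedly. Fix an even $C^\infty$ function $\chi$ that is nonincreasing in $|s|$, equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

Define $t_k>0$ by $\omega(t_k)=k$. For integers $r\ge1$ we have $\sum_{k\le r}1/t_k=\int_0^\infty\min(\lfloor\omega\rfloor,r)t^{-2}dt$. Since $\omega(t)=O(t^2)$ at zero,

$$R(r)\asymp\sum_{k\le r}1/t_k . \tag{A.1}$$

Concavity gives $R(\lambda r)\le\lambda R(r)$ for $\lambda\ge1$. In particular $c\le R(r)\le Cr$ for $r\ge1$.

We also use the classical convolutions of uniform laws (Hörmander [12, Section 1.3]). Let $\kappa$ be the law of a finite or infinite sum of independent uniform variables on $[-a_k,a_k]$, with $\sum a_k\le L$. Integration by parts in each factor and Leibniz's rule give

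$$|(\mathcal F\kappa)^{(j)}(s)|\le L^j\prod_k\min\{1,2/(a_k|s|)\}. \tag{A.2}$$

Finally, let $\Lambda$ be the logistic distribution function and put $V=g(X)+\xi$.

**Lemma A.1.** *Assume N1, and also N3 if $\ell>1$. Let $t=\beta-\widehat\beta_\ell$ under H1(a), or $t=\beta-\widetilde\beta_\ell$ in the setting of Theorem 3.3. For each $\zeta>0$ there is $C$ such that, for large $n$ and $\varepsilon\le1/2$, the following holds with probability at least $1-\zeta$.*

*There is a random variable $\bar A$, with $|\bar A|\le2\delta$ and $(\bar A,X,\xi)$ independent of $u$, such that every $C^1$ function $\psi$ with integrable derivative satisfies*

$$\big|\mathrm E\,\psi(u+\bar A)\{\Lambda(V+tZ)-\Lambda(V)\}\big|\le C\,\mathrm v_\ell(\psi)\,\vartheta_\ell+\sup_{|a|\le2\delta}|\psi*f(a)| . \tag{A.3}$$

*The expectation is over a new clean observation conditioned on $X\in S$, with $t$ held fixed, and*

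$$\vartheta_\ell=\ell^{-\alpha/2}n^{-1/2}+\varepsilon,\qquad \mathrm v_\ell(\psi)=\int|\psi'|+\ell^{\alpha/2}\Big\{|\psi(0)|+\int_{|x|\le\ell/2+\delta}|\psi'|\Big\}.$$

**Proof.** We begin with Step 1. Let $\varepsilon_j$ be the conditional probability of contamination given that the observed curve lies in $S_j$. Then $\sum_j\Pr(X\in S_j)\varepsilon_j\le2\varepsilon$.

By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability tending to one every cell contains at least $\sqrt n/8$ observations, and their empirical carrier distribution function is within $n^{-1/5}$ of its population version. Since $f$ is positive and continuous,

$$|\widehat\phi-\phi|\le M(2\delta_n^{1/\gamma})^\eta+C(n^{-1/5}+\varepsilon_j)\le\delta+C\varepsilon_j\quad\text{on }S_j .$$

When $\varepsilon_j>1/5$, this bound follows from the truncation instead.

Let $A$ be $(\phi-\widehat\phi)(X)$ truncated to $[-\delta,\delta]$. Then $\mathrm E|(\phi-\widehat\phi)(X)-A|\le C\varepsilon$. For the curve-free version this expectation is zero. Denote by $P_b$ the law of $(u+A,Y-bZ)$, so that $P_\beta\in\mathcal M_\delta$. As $f$ is bounded, $P_b$ is within $C\varepsilon$ of the law of $(Z-\widehat\phi(X),Y-bZ)$ in $\|\cdot\|_\ell$, uniformly in $b$.

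With probability tending to one, Step 2 retains at least $n/20$ observations, each contaminated with probability at most $6\varepsilon$. The sets $\{Z-\widehat\phi(X)\in I,\ Y-bZ>v\}$ form a VC class. For a VC class of subsets of an event of probability $\pi$, the expected uniform deviation in a sample of size $m$ is at most $C\sqrt{\pi/m}$ [24, Theorem 2.14.1]. Apply this to the clean observations, with $\pi\le C\ell^{-\alpha}$ for intervals avoiding $(-\ell/2,\ell/2)$ and $\pi=1$ for the others. By Markov's inequality,

$$\sup_b\|P_{n,b}-P_b\|_\ell\le C\vartheta_\ell$$

with probability at least $1-\zeta$. On this event, the minimizing property of $b=\beta-t$ gives some $P'\in\mathcal M_\delta$ with $\|P_b-P'\|_\ell\le C\vartheta_\ell$.

Represent $P'$ through variables $(u',A',V')$ independent of the new observation, and define

$$H(z,v)=\mathrm E\big[\psi(z+A')\{\Lambda(v)-\Lambda(V')\}\big].$$

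If $(A'',V'')$ is a further independent copy of $(A',V')$, exchanging the two copies gives

$$P'H=\mathrm E\big[\psi(u'+A''+A')\{\Lambda(V'')-\Lambda(V')\}\big]=0 .$$

For $|a|\le\delta$ we have

$$\psi(z+a)=\psi(a)+\int_0^\infty\psi'(s+a)\mathbf 1_{z>s}\,ds-\int_{-\infty}^0\psi'(s+a)\mathbf 1_{z<s}\,ds,$$

and $\Lambda$ is a mixture of indicators of half-lines. Hence $|P_bH|\le C\mathrm v_\ell(\psi)\|P_b-P'\|_\ell$.

With $\bar A=A+A'$, we also have $P_bH=\mathrm E\,\psi(u+\bar A)\{\Lambda(V+tZ)-\Lambda(V')\}$. Since $u$ is independent of $(\bar A,V,V')$, replacing $\Lambda(V')$ by $\Lambda(V)$ changes this by at most $\sup_{|a|\le2\delta}|\psi*f(a)|$. □

The next lemma is a known weighted form of Wiener's lemma. Its short proof uses an argument of Brandenburg [6].

**Lemma A.2.** *Under N1 and N3, the function $v$ with $\mathcal Fv=\chi e^\omega$ is even, has integral one and satisfies $|v|\le C\langle x\rangle^{-\alpha-1}$.*

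**Proof.** The norm $\|F\|_*=\sup\langle x\rangle^{\alpha+1}|F(x)|$ satisfies

$$\|F*G\|_*\le C(\|F\|_*\|G\|_1+\|F\|_1\|G\|_*),$$

so a multiple of it is a Banach algebra norm. Taking $F=G=w^{*k}$ and letting $k\to\infty$ shows that the spectral radius of any $w$ in this algebra is at most its spectral radius in $L^1$, which is $\sup|\mathcal Fw|$.

Choose $\mathcal Fw=\chi(\cdot/2)(1-e^{-\omega})$. Then $\|w\|_*<\infty$ and $\sup|\mathcal Fw|<1$. Therefore $v=\sum_{k\ge0}(\mathcal F^{-1}\chi)*w^{*k}$ converges in $\|\cdot\|_*$. The other two claims follow from the form of $\mathcal Fv$. □

We now build a bounded score whose mean is almost unaffected by small shifts of the noise.

**Lemma A.3.** *Assume N1 and N3. There are constants $r_0,C$ with the following property. For every integer $r\ge r_0$ and every $L\ge CR(r)$, there are a real $C^1$ function $\psi$ and an odd nondecreasing function $\theta$, equal to $0$ on $[0,2L]$ and to $1$ on $[5L,\infty)$, such that*

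(i) $|\psi*f(a)|\le C\big[\min\{1/e,\ |a|\ln^2(r+2)\}\big]^r$ *for* $|a|\le2L$;

(ii) $\sup|\psi-\theta|\le C/L$ *and* $\int|\psi'|\le C$;

(iii) $|\psi(0)|+\sup_{|x|\le L}|\psi'(x)|\le CL^{-\alpha-1}$.

**Proof.** Put $w(x)=\chi(x)-\chi(2x)\ge0$. This function is supported in $1/4\le|x|\le1$ and exceeds $1/2$ on an interval. Expanding in the Legendre polynomials of that interval gives a constant $C_0\ge1$ such that

$$\sum_j|q_j|\le C_0^r\|q\|_{L^2(w)}\quad\text{for every polynomial }q=\sum_{j<r}q_jx^j. \tag{A.4}$$

Set $B=2e^2C_0^2$, $s_k=\min\{t_k,k\ln^2(k+2)\}$ and $T=s_r$. Choose $r_0$ so that $T\ge2$. Let $\kappa$ be as in (A.2), with $a_k=2B/s_k$ for $k\le r$. By (A.1), $\sum a_k\le L$ and $L\ge1$ if the constant in the statement is large enough.

Fix a smooth, odd, nondecreasing $\theta_0$, equal to $0$ on $[0,3]$ and to $1$ on $[4,\infty)$. The function $\theta=\theta_0(\cdot/L)*\kappa$ has the required shape, and $0\le\theta'\le C/L$. Since $\theta_0'$ is smooth with compact support, (A.2) gives, for every $N$, $j\le2$ and $|s|\ge1/2$,

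$$|(\mathcal F\theta)^{(j)}(s)|\le C_N(L|s|)^{-N}\Pi(s),\qquad \Pi(s)=\prod_{k\le r}\min\Big\{1,\frac{s_k}{B|s|}\Big\}. \tag{A.5}$$

For $|s|\le T$ we have $\omega(s)\le r$, and at least $\lfloor\omega(s)\rfloor$ factors of $\Pi(s)$ are at most $1/B$. Thus

$$\Pi(s)e^{\omega(s)}\le e\quad(|s|\le T),\qquad\quad \Pi(s)\le\{T/(B|s|)\}^r\quad(s\ne0). \tag{A.6}$$

Let $E_0=\{1-\chi(\cdot/T)\}\mathcal F\theta$. By (A.5) and (A.6),

$$\int|s/T|^j|E_0(s)|\,ds\le C_NL^{-N}(2/B)^r,\qquad 0\le j\le r.$$

The Riesz representation in the space of polynomials of degree less than $r$, with two applications of (A.4), gives such a polynomial $q$ with

$$\int x^jq(x)w(x)dx=\int(s/T)^jE_0(s)ds\quad(j<r),\qquad\sum_j|q_j|\le C_NL^{-N}e^{-2r}.$$

Put $E_1(s)=T^{-1}(qw)(s/T)$. With $v$ from Lemma A.2, define $\psi=\theta*v+\psi_1$, where

$$\mathcal F\psi_1=e^\omega\big[\{\chi(\cdot/T)-\chi\}\mathcal F\theta+E_1\big].$$

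Then $\psi*f=\theta-\mathcal F^{-1}(E_0-E_1)$. The function $E_0-E_1$ annihilates polynomials of degree less than $r$, and $\theta(a)=0$ for $|a|\le2L$. For those $a$, Taylor's formula for $e^{isa}$ yields

$$|\psi*f(a)|\le Ce^{-2r}\min\{1,(T|a|)^r/r!\}.$$

This proves (i), because $T\le r\ln^2(r+2)$.

The function $\mathcal F\psi_1$ is supported in $1/2\le|s|\le T$. There, the derivatives of $e^\omega$ are bounded by polynomials times $e^\omega$. Its first term is controlled by (A.5) and (A.6). In its second term, the factor $e^{\omega}e^{-2r}\le e^{-r}$ absorbs all fixed powers of $r$ and $T$. Consequently

$$|\psi_1|+|\psi_1'|\le CL^{-\alpha-1}\langle x\rangle^{-2}.$$

It remains to consider $\theta*v$. It is odd, $\|\theta'*v\|_1\le2\|v\|_1$, and $|\theta*v-\theta|\le\sup|\theta'|\int|xv(x)|dx\le C/L$. Since $\theta'$ vanishes on $[-2L,2L]$, Lemma A.2 gives $|\theta'*v|\le CL^{-\alpha-1}$ on $[-L,L]$. This proves (ii) and (iii). All the bounds are preserved on taking the real part of $\psi$. □

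The lower bounds require approximating $xf(x)$ by combinations of derivatives of $f$. The following lemma adapts Bang's method [2] of continuation in quasi-analytic classes.

**Lemma A.4.** *Let $1\le s_1\le s_2\le\cdots$, $m_0=1$ and $m_k=s_1\cdots s_k$. Suppose that $1\le k_0\le r$ and $|a|\le(2e)^{-1}\sum_{k=k_0}^r1/s_k$. There are a real polynomial $p_a$ of degree less than $r$ and signed measures $\mu_k$ on $[-|a|,|a|]$ such that every smooth $F$ satisfies*

$$F(x+a)=p_a(D)F(x)+\sum_{k=k_0}^r\int F^{(k)}(x+y)\,\mu_k(dy).$$

*The total variation of $\mu_k$ is at most $e^{-k/2}/m_k$. The coefficients of $p_a$ are continuous in $a$, and their absolute values sum to at most $e^{r/2}$.*

**Proof.** Write $a=\sum_{k=k_0}^ra_k$ with $a_k$ proportional to $1/s_k$, so that $|a_k|\le1/(2es_k)$. For a polynomial $q$ put $\|q\|=\sum_j|q_j|m_je^j$. Start from $q^{[k_0-1]}=1$.

At stage $k$, expand each derivative $F^{(j)}(y+a_k)$ in $q^{[k-1]}(D)F(y+a_k)$ about $y=x+a_{k+1}+\dots+a_r$, with an integral remainder involving $F^{(k)}$. The measure in that remainder has total variation $|a_k|^{k-j}/(k-j)!$. The Taylor terms define $q^{[k]}(D)F(y)$, and the remainders define $\mu_k$.

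For $j+l\le k$ we have $m_{j+l}e^{j+l}|a_k|^l\le2^{-l}m_je^j$. Therefore

$$\|q^{[k]}\|+m_ke^k\|\mu_k\|_{TV}\le e^{1/2}\|q^{[k-1]}\|\le e^{k/2}.$$

Take $p_a=q^{[r]}$. □

For a polynomial $p(z)=\sum p_jz^j$, write $\Delta_p(x)=xf(x)-p(D)f(x)$.

**Lemma A.5.** *Assume N1, N2 and $R(\infty)=\infty$. Then $f$ is smooth with bounded derivatives, and:*

(a) *$\inf_p\|\Delta_p\|_1=0$, the infimum being over real polynomials.*

(b) *Under N3, for every integer $r\ge1$ there is a real polynomial of degree at most $r+C$, with $\sum|p_j|\le C^r$, such that*
$$\|\Delta_p\|_1\le CR(r)^{1-\alpha},\qquad\int\Delta_p^2/f\le CR(r)^{2-\alpha}.$$

**Proof.** By N2 and monotonicity, there is $\varkappa>0$ such that $\omega(s)\ge c(s/t)^\varkappa\omega(t)$ for $s\ge t\ge t_1$. Hence $t_k\le C(k/j)^{1/\varkappa}t_j$ for $j\le k$, and $t_k$ grows at most polynomially. Using also $k^k/k!\le e^k$, we obtain

$$\sup_{s>0}s^ke^{-\omega(s)}\le(Ct_k)^k\le C^kt_1\cdots t_k .$$

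Fix an integer $J\ge2$, with $J\ge\alpha+1$ under N3. Decompose

$$f^{(k)}=f*\mathcal F^{-1}\{(is)^k\chi\}+\mathcal F^{-1}\{(is)^k(1-\chi)e^{-\omega}\}.$$

By the preceding bound and N1, both inverse transforms are at most $C^kt_1\cdots t_k\langle x\rangle^{-J}$ in modulus. So $f^{(k)}$ is bounded. Taking $s_k=C_1t_k$ in Lemma A.4, with $C_1$ large, we have for $k\ge1$

$$\|f^{(k)}\|_1\le m_k,\qquad\text{and under N3,}\quad|f^{(k)}|\le m_kf . \tag{A.7}$$

(a) The series $\sum1/s_k$ diverges. For any $a$ and $k_0$, Lemma A.4 with large $r$ therefore approximates $f(\cdot+a)$ in $L^1$ to within $\sum_{k\ge k_0}e^{-k/2}$. By Wiener's theorem [25], the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1$. This proves (a).

(b) We may assume that $R(r)$ is large, since otherwise $p=0$ suffices. For a large fixed integer $l$, define the real functions

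$$F=(1-D^2)^lf,\qquad G=\mathcal F^{-1}\{-i\omega'(s)(1+s^2)^{-l}\},$$

so that $xf=G*F$.

We claim that $|G|\le C\langle x\rangle^{-\alpha}$. The part of $G$ with transform $\chi\mathcal FG$ is the convolution of $xf$, $v$ and an exponentially decreasing kernel, so it obeys this bound by Lemma A.2. The transform of the other part has $J$ integrable derivatives when $l$ is large. The claim follows.

Let $L=c_1R(r)$, with $c_1$ small, and put $\Delta_1=(G\mathbf 1_{|x|>L})*F$. As $|F|\le Cf$, we have $|\Delta_1(x)|\le C(L+|x|)^{-\alpha}$. Since $\alpha>2$,

$$\|\Delta_1\|_1\le CL^{1-\alpha},\qquad\int\Delta_1^2/f\le CL^{2-\alpha}.$$

Take $k_0=\lceil(6\alpha+3)\ln L\rceil$. Then $\sum_{k<k_0}1/s_k=O(\ln L)$. By (A.1), Lemma A.4 applies to every $|a|\le L$ when $c_1$ is small and $R(r)$ is large. From (A.7), $|F^{(k)}|\le Ck^Cm_kf$. From N3, $f(x+y)\le CL^{\alpha+1}f(x)$ for $|y|\le L$. Hence

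$$|F(\cdot-a)-p_{-a}(D)F|\le CL^{\alpha+1}e^{-k_0/3}f\le CL^{-\alpha}f .$$

The polynomial $p(z)=(1-z^2)^l\int_{-L}^LG(a)p_{-a}(z)\,da$ thus satisfies $|\Delta_p-\Delta_1|\le CL^{-\alpha}f$. It has the required degree and coefficient bounds. □

The last lemma turns approximation into a lower bound. Mixtures over many small cells are familiar from Robins et al. [22], and the treatment of contamination follows Chen et al. [8]. The partition uses the exponential shifts of Miller et al. [20].

**Lemma A.6.** *Assume H1 to H3 and N1. Fix $\nu\ge\gamma+1$ and put $\nu'=\nu(\gamma+2)+2$. There is $c>0$ such that the following holds for large $n$.*

*Let $p$ be a real polynomial such that $f$ has bounded derivatives up to its degree, and put $K=\sum_j|p_j|\,j!\,\delta_n^{-\nu'j}$. Suppose that $b>0$ satisfies $bK\le\delta_n^{\nu'}$ and at least one of*

$$b\big\{\|\Delta_p\|_1+\delta_n^{\nu}+bK^2\big\}\le c\,\varepsilon, \tag{A.8}$$

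$$b\Big\{\Big(\int\Delta_p^2/f\Big)^{1/2}+\delta_n^{\nu/2}+bK^2\Big\}\le c\,n^{-1/2}. \tag{A.9}$$

*Then $\mathcal R(n,\varepsilon)\ge b/2$.*

**Proof.** *The partition.* Put $h=\delta_n^\nu$ and $\tau=h^{\gamma+2}/4$. Let $x_j$ be the centres given by H2, and let $e_j$ be independent exponential variables with mean $h^{\gamma+1}/2$. Denote by $j(x)$ the first index minimizing $d(x,x_j)-e_j$, and by $\Gamma(x)$ the gap between the two smallest of these numbers.

For every real $y$, $\Pr(e_j>y+2\tau)\ge e^{-h}\Pr(e_j>y)$. Conditioning on the other shifts and summing over $j$ gives $\Pr\{\Gamma(x)>2\tau\}\ge e^{-h}$. Moreover, $\Pr(\max e_j>h)\le\exp(-h^{-\gamma})$. We can therefore fix shifts for which $\max e_j\le h$ and $\Pr\{\Gamma(X)\le2\tau\}\le2h$. Define

$$w(x)=\min\Big\{\Gamma(x),\big(2h-\min_jd(x,x_j)\big)_+\Big\},\quad w_1=\min(1,w/\tau),\quad w_2=\min\{1,(w/\tau-1)_+\}.$$

Then $w_1=1$ wherever $w_2>0$, and $\Pr\{w_2(X)<1\}\le3h$. The cell $\{x:j(x)=j,\ w(x)>0\}$ lies in a ball of radius $3h$, so its probability is at most $n^{-3}$.

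The function $w$ is 2-Lipschitz, and $w(x)+w(x')\le2d(x,x')$ when $j(x)\ne j(x')$. It follows that $x\mapsto c_{j(x)}w_i(x)$ belongs to $\mathcal G$, for $i=1,2$, whenever $\max|c_j|\le M\tau/2$.

*The hypotheses.* Put $\sigma=\delta_n^{\nu'}$ and $\mu(a)=\{\pi\sigma\cosh(a/\sigma)\}^{-1}$. Cauchy's estimate on discs of radius $\sigma$ gives $|\mu^{(j)}|\le Cj!\sigma^{-j}\mu$. Hence $k=p(D)\mu/\mu$ satisfies $|k|\le CK$.

Draw independent variables $A_j$ with density $\mu$. Let $\phi(x)$ be $w_1(x)$ times the truncation of $A_{j(x)}$ to $[-M\tau/2,M\tau/2]$. We compare

$$\text{(0)}\quad\beta=0,\ \ g=0;\qquad\qquad\text{(1)}\quad\beta=b,\ \ g(x)=-b\,w_2(x)\,k(A_{j(x)}).$$

Both are admissible for large $n$, since $bK\le\sigma=o(\tau)$.

Let $\bar P_0,\bar P_1$ be the corresponding laws of one observation when $A_{j(X)}$ is replaced by a fresh, untruncated variable $A$ with density $\mu$. As $3\sigma\ln n\le M\tau/2$, truncation affects a given observation with probability $O(n^{-3})$. The probability that some two clean observations share a cell is at most $1/n$. The clean part of the sample can thus be coupled, except with probability $O(1/n)$, with independent draws from $\bar P_0$ or $\bar P_1$.

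*The distance between the hypotheses.* The pair $(X,Z)$ has the same law under $\bar P_0$ and $\bar P_1$. Put $m=\mathrm E\{Z-w_2(X)k(A)\mid X,Z\}$. Where $w_2(X)>0$ we have $Z=A+u$. Since $f*(k\mu)=\{p(D)f\}*\mu$,

$$m=\{1-w_2(X)\}Z+w_2(X)\,\mathrm E\{A+\Delta_p(u)/f(u)\mid X,Z\}.$$

Jensen's inequality gives

$$\mathrm E|m|\le\|\Delta_p\|_1+Ch,\qquad(\mathrm Em^2)^{1/2}\le\Big(\int\Delta_p^2/f\Big)^{1/2}+C\sqrt h .$$

Under $\bar P_0$, $Y=\xi$. Under $\bar P_1$, $Y=bm+U+\xi$, where $U$ is centred given $(X,Z)$ and $|U|\le CbK\le1$. By H3, a shift by $bm$ moves the law of $\xi$ by at most $Cb|m|$ in Hellinger distance. By H3 and a second order Taylor expansion in $L^2(1/f_\xi)$, adding $U$ moves it by at most $Cb^2K^2$. The conditional laws of $Y$ are therefore at Hellinger distance at most $C(b|m|+b^2K^2)$.

Under (A.9) with small $c$, the Hellinger distance between $\bar P_0$ and $\bar P_1$ is at most $Ccn^{-1/2}$. Their $n$-fold products are then within $1/4$ in total variation. In this case take $Q=P$, so that the data are uncontaminated.

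Under (A.8) with small $c$, the total variation distance between $\bar P_0$ and $\bar P_1$ is at most $\varepsilon$. The positive and negative parts of their difference then provide laws $Q_0,Q_1$ such that

$$(1-\varepsilon)\bar P_0+\varepsilon Q_0=(1-\varepsilon)\bar P_1+\varepsilon Q_1 .$$

In either case, the two mixture laws of the sample are within $1/3$ in total variation for large $n$. Any test between them has error probabilities summing to at least $2/3$. Hence $\mathcal R(n,\varepsilon)\ge b/2$. □

Taking $p=0$ in Lemma A.6 gives

$$\mathcal R(n,\varepsilon)\ge c\,\vartheta . \tag{A.10}$$

**Proof of Theorem 3.1.** (a) In view of (A.10), only the upper bound remains. We work on the event of Lemma A.1 with $\ell=1$.

First take $\psi=\tanh$. Since $\psi$ is odd and 1-Lipschitz, (A.3) gives $|\mathrm E\,\psi(u)\Lambda(V+tZ)|\le C(\vartheta+\delta)$. By the symmetry of $u$, the expectation equals

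$$\tfrac12\,\mathrm E\,\psi(|u|)\big[\Lambda\{V+t\phi(X)+t|u|\}-\Lambda\{V+t\phi(X)-t|u|\}\big].$$

The bracket has the sign of $t$. On $\{|u|\ge M+1\}$ its modulus is at least $\Lambda(V+|t|)-\Lambda(V-|t|)$. Since $|V|\le M+|\xi|$, we obtain

$$\min(1,|t|)\le C(\vartheta+\delta). \tag{A.11}$$

We next construct a score that removes the term $\delta$. Consider the real tempered distribution

$$\Xi(F)=\frac1{2\pi}\int i\omega'(s)\,\mathcal FF(s)\,ds .$$

If it were supported at the origin, $\omega$ would be a nonconstant even polynomial and $R(\infty)$ would be infinite. So there is a real $\rho\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\Xi(\rho)=2$. Choose $a_0>0$ such that $\rho(a)=0$ and $\Xi\{\rho(\cdot+a)\}\ge1$ for $|a|\le2a_0$.

By (A.1), there is $k_0$ with $\sum_{k\ge k_0}2e/t_k\le a_0$. Let $\kappa$ be as in (A.2), with half-widths $2e/t_k$ for $k\ge k_0$. Then $\mathcal F\kappa$ and its derivative are $O(e^{-\omega})$.

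Define $\psi$ by $\mathcal F\psi=e^\omega\,\mathcal F\rho\,\mathcal F\kappa$. This transform is $C^1$ and, together with its derivative, decreases rapidly. By Plancherel's identity $\langle x\rangle\psi'\in L^2$, so $\mathrm v_1(\psi)<\infty$. For $|a|\le a_0$, Fourier inversion gives

$$\psi*f(a)=\rho*\kappa(a)=0,\qquad\mathrm E\,u\psi(u+a)=\Xi\{(\rho*\kappa)(\cdot+a)\}\ge1 .$$

Once $2\delta\le a_0$, it follows that $\mathrm E\{\psi(u+\bar A)Z\Lambda'(V)\}\ge\mathrm E\Lambda'(V)\ge c$. As $\mathrm EZ^2\le C$, a Taylor expansion in (A.3) yields $c|t|-Ct^2\le C\vartheta$. For large $n$ and small $\varepsilon$, (A.11) allows the quadratic term to be absorbed. Hence $|t|\le C\vartheta$.

(b) Given $\zeta>0$, Lemma A.5(a) provides a fixed polynomial with $\|\Delta_p\|_1\le\zeta$. In Lemma A.6 it has $K=n^{o(1)}$, by H1. For large $n$, the value $b=c\,\varepsilon_n/(2\zeta)$ satisfies both $bK\le\delta_n^{\nu'}$ and (A.8). Thus $\liminf\mathcal R(n,\varepsilon_n)/\varepsilon_n\ge c/(4\zeta)$, where $c$ does not depend on $\zeta$. Let $\zeta\to0$ and recall that $\varepsilon_n\ge n^{-1/2}$. □

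**Proof of Theorem 3.2.** Write $R=R(r)$, and note that $R\le Cr\le C\ln(1/\vartheta)$.

*Upper bounds.* Apply Lemma A.3 with order $r^*=\max\{r_0,\lceil8\gamma r/\eta\rceil\}$ and $L=\lambda R$. For large $\lambda$ this is allowed, and $L\ge4(M+\delta)$. Since $r^*\le C\ln n$ and $\delta_n\le1/\ln n$, we have $2\delta\ln^2(r^*+2)\le\delta^{1/2}$ for large $n$. Property (i) gives

$$\sup_{|a|\le2\delta}|\psi*f(a)|\le C\delta^{r^*/2}\le C\delta_n^{2r}\le C\vartheta^2. \tag{A.12}$$

Properties (ii) and (iii) give $\mathrm v_\ell(\psi)\le C$ for both $\ell=L$ and $\ell=1$. Also, $\vartheta L^\alpha\to0$ as $\vartheta\to0$, so $\vartheta^2\le C\vartheta_\ell$. The right side of (A.3) is therefore at most $C\vartheta_\ell$.

To bound the left side from below, put $U=\Lambda(V+tZ)-\Lambda(V)$. It has the sign of $tZ$, and $|U|\le\min(1,|tZ|)$. Whenever $\theta(u+\bar A)$ is not zero it has the sign of $Z$, so $\theta(u+\bar A)U$ has a constant sign.

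Choose $C_2$ with $\Pr(|\xi|\le C_2)\ge1/2$. On $\{|u|\ge6L,\ |\xi|\le C_2\}$ we have $|\theta(u+\bar A)|=1$ and $|U|\ge c\min(1,|t|L)$. Hence

$$|\mathrm E\,\theta(u+\bar A)U|\ge cL^{-\alpha}\min(1,|t|L).$$

By (iii), $|\psi-\theta|\le CL^{-\alpha-1}\langle x\rangle$ on $[-L,L]$. Combining this with (ii) and N3,

$$\begin{aligned}\mathrm E|(\psi-\theta)(u+\bar A)\,U|&\le CL^{-\alpha-1}\mathrm E\{\langle u\rangle|U|\}+CL^{-1}\mathrm E\{|U|\mathbf 1_{|u|>L/2}\}\\&\le CL^{-\alpha-1}\min(1,|t|L).\end{aligned}$$

For large $\lambda$, (A.3) now gives $\min(1,|t|L)\le CL^\alpha\vartheta_\ell$. The right side is less than one when $\vartheta$ is small, so

$$|t|\le CL^{\alpha-1}\vartheta_\ell .$$

The choices $\ell=L$ and $\ell=1$ give the two upper bounds.

*Lower bound.* If $R(\infty)<\infty$, or if $r$ is at most a fixed constant $r_1$, the bound follows from (A.10). Suppose then that $R(\infty)=\infty$ and $r>r_1$.

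Use Lemma A.6 with $\nu=\max(\gamma+1,2\alpha)$. Take $p$ from Lemma A.5(b) at order $r'=\lfloor c_2r\rfloor$, with $c_2$ small and $r_1$ large. Concavity gives $R(r')\ge cR$. The degree of $p$ is at most $\ln n\le1/\delta_n$, and $\vartheta\le\delta_n^{r-1}$. Therefore

$$K\le\delta_n^{-(\nu'+2)(r'+C)}\le\delta_n^{-(r-1)/8}\le\vartheta^{-1/8}.$$

Let $b=c_3(n^{-1/2}R^{\alpha/2-1}+\varepsilon R^{\alpha-1})$ with $c_3\le1$. For large $n$ we have $b\le\vartheta^{7/8}$ and $R\le C/\delta_n$. If $r_1$ is large enough, it follows that

$$bK\le\vartheta^{3/4}\le\delta_n^{\nu'},\qquad bK^2+\delta_n^{\nu/2}\le CR^{1-\alpha}.$$

The left sides of (A.8) and (A.9) are thus at most $CbR^{1-\alpha}$ and $CbR^{1-\alpha/2}$, respectively. For small $c_3$, (A.9) holds if the first term of $b$ is the larger, and (A.8) holds otherwise. Lemma A.6 completes the proof. □

**Proof of Theorem 3.3.** Take $r^*=\max\{r_0,\lceil2\ln(1/\vartheta)\rceil\}$ and $L=\ell$ in Lemma A.3, with $\lambda$ so large that $L\ge8M$. Since $\delta=M$, property (i) gives

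$$\sup_{|a|\le2\delta}|\psi*f(a)|\le Ce^{-r^*}\le C\vartheta^2 .$$

This replaces (A.12). The rest of the proof of the upper bound in Theorem 3.2 uses only Lemma A.1, N1, N3 and the bounds $|\phi|,|g|\le M$, so it applies without change. □
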